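# How many queries does a variable need? Tight quantum bounds on sparse random CSPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Huang and Marwaha gave a message-passing algorithm for random constraint satisfaction problems (CSPs) of large clause density $\alpha$. In $L$ rounds, each variable reads about $\alpha^L$ clauses. We ask how far this number can be reduced. In our model every variable is computed by its own circuit, which knows the hypergraph, shares classical randomness with the other circuits, and pays only for queries to the signs of clauses.

For every predicate, as $n\to\infty$ and then $\alpha\to\infty$, we find the best expected value attainable with $\alpha^\gamma$ quantum queries per variable, provided $2\gamma$ is not an integer. It is the value of $\lfloor 2\gamma\rfloor$ rounds of message passing, given by a Gaussian variational problem. For classical algorithms whose queries do not adapt to the signs, it is the value of $\lfloor\gamma\rfloor$ rounds. For nonconstant predicates without linear terms, and assuming that the extended Parisi functional has a minimizer, it follows that coming within $\epsilon$ of the algorithmic threshold takes $\alpha^{\Theta(1/\epsilon)}$ queries per variable, whether classical or quantum.

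## 1 Introduction

Most known limits on quantum optimization come from light cones. A shallow circuit sees little of the instance, and this can prevent it from finding good solutions. Chen, Huang and Marwaha [CHM23] showed that on random CSPs with even predicates, a classical local algorithm already meets this limit, subject to a technical assumption.

Their algorithm is local, but its neighborhoods are large. The number of clauses read by one variable is a power of the density, and the exponent grows with the accuracy. One might hope to lower the exponent by sampling, by preprocessing the hypergraph, or by querying in superposition. Light cones say nothing about the last option, since a single quantum query can touch every clause.

We show that quantum queries halve the exponent, and that no algorithm computing each variable separately does better. The proof extracts a message-passing scheme from an arbitrary query algorithm, with one round for each factor of $\sqrt\alpha$ in the budget.

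### 1.1 Background

Fix a predicate $f:\{\pm1\}^r\to\{0,1\}$. An instance of $\mathsf{CSP}_f(\alpha)$ has $n$ variables and a set $E$ of $\alpha n$ clauses. Clause $a$ has variables $\partial a=(a(1),\dots,a(r))$ and signs $\sigma_a\in\{\pm1\}^r$, all independent and uniform. The tuples $\partial a$ form the *hypergraph* $G$, and $\partial i$ is the set of clauses containing $i$. Write

$$f_a(x)=\sum_{S\subseteq[r]}\hat f(S)\,\sigma_{a,S}\prod_{\iota\in S}x_{a(\iota)},\qquad \sigma_{a,S}=\prod_{\iota\in S}\sigma_{a,\iota},\qquad \xi(t)=\sum_{S\ne\varnothing}\hat f(S)^2t^{|S|}.$$

Let $\mathsf D_if_a$ be the partial derivative of $f_a$ in $x_i$.

Suppose that $f$ has no linear terms. Let $\mathscr L$ consist of the right-continuous $\mu:[0,1)\to[0,\infty)$ for which $\xi''\mu$ is integrable and has bounded variation on compact subintervals. Let $\Phi$ solve $\Phi_t=-\frac12\xi''(\Phi_{xx}+\mu\Phi_x^2)$ with $\Phi(1,x)=|x|$, and put

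$$\mathsf P(\mu)=\Phi(0,0)-\frac12\int_0^1t\,\xi''(t)\mu(t)\,dt,\qquad \mathsf{ALG}=\inf_{\mu\in\mathscr L}\mathsf P(\mu).$$

**Assumption 1.** This infimum is attained at some $\mu_*\in\mathscr L$.

Under Assumption 1 and for large $\alpha$, the algorithm of [CHM23] satisfies a fraction at least $\mathbb E[f]+(\mathsf{ALG}-\epsilon)/\sqrt\alpha$ of the clauses. For even $f$, overlap gap arguments give a matching obstruction for local algorithms [HS22, JMSS23, CLSS22].

### 1.2 Statement of results

**Definition 1.1.** A *$T$-query algorithm* receives $G$ and a shared random string. For each variable it chooses a circuit that makes at most $T$ queries to the table $a\mapsto\sigma_a$ and outputs a value in $\{\pm1\}$. The $n$ circuits are run independently, without shared entanglement. The algorithm is

- *quantum* if queries may be made in superposition;
- *classical* if the circuits are randomized decision trees;
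- *oblivious* if it is classical and the clauses queried depend only on $G$ and the shared string.

Its *advantage* is $\sqrt\alpha\,(\mathrm{val}-\mathbb E[f])$, where $\mathrm{val}$ is the expected fraction of satisfied clauses.

Depth, workspace and preprocessing of $G$ are unrestricted, and a circuit may query clauses at any distance. We compare these algorithms with the following description of $L$ rounds of message passing.

**Definition 1.2.** An *$L$-round scheme* is a random vector $(Z_0,\dots,Z_L,U_1,\dots,U_L)$ with $|Z_\ell|\le1$ such that, writing $q_\ell=\mathbb E Z_\ell^2$:

1. $\mathbb E[Z_kZ_\ell]=q_k$ for $k\le\ell$.
2. $U_{\ell+1}\sim\mathcal N(0,\nu_{\ell+1})$ is independent of $(Z_0,\dots,Z_\ell,U_1,\dots,U_\ell)$. Here $\nu_1=\xi'(q_0)$, and $\nu_{\ell+1}=\xi'(q_\ell)-\xi'(q_{\ell-1})$ for $\ell\ge1$.

Its *value* is $\mathbb E[Z_L(U_1+\dots+U_L)]$. Let $\mathsf{ALG}^{(L)}$ be the supremum of this value over all $L$-round schemes.

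Below, "for large $\alpha$ and $n$" means for all $\alpha\ge\alpha_0$ and $n\ge n_0(\alpha)$. Our main result is the following lower bound.

**Theorem 1.3.** *Fix any predicate $f$, an integer $L\ge0$, and $\gamma,\epsilon>0$. For large $\alpha$ and $n$:*

1. *If $\gamma<(L+1)/2$, every quantum $\alpha^\gamma$-query algorithm has advantage at most $\mathsf{ALG}^{(L)}+\epsilon$.*
2. *If $\gamma<L+1$, the same holds for every oblivious $\alpha^\gamma$-query algorithm.*

Both parts are tight.

**Theorem 1.4.** *Fix any $f$, $L$ and $\epsilon>0$. For large $\alpha$ and $n$, advantage at least $\mathsf{ALG}^{(L)}-\epsilon$ is attained by a quantum $O(\alpha^{L/2})$-query algorithm, and by an oblivious $O(\alpha^L)$-query algorithm.*

Neither theorem uses Assumption 1 or evenness of $f$. For the threshold itself we obtain the following.

**Corollary 1.5.** *Let $f$ be nonconstant with no linear terms, and suppose Assumption 1 holds. There are $c,C>0$ such that, for every small enough $\epsilon$ and for large $\alpha$ and $n$:*

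- *no quantum or classical $\alpha^{c/\epsilon}$-query algorithm reaches advantage $\mathsf{ALG}-\epsilon$;*
- *some oblivious $\alpha^{C/\epsilon}$-query algorithm does.*

So the algorithm of [CHM23] cannot be replaced by one that makes $\mathrm{poly}(\alpha,1/\epsilon)$ queries per variable.

We do not determine the exact exponent for *adaptive* classical algorithms. They obey part 1 of Theorem 1.3, and also the following elementary bound.

**Proposition 1.6.** *A classical $T$-query algorithm has advantage at most $\sqrt{2T/\alpha}$.*

For nonconstant $f$ we have $\mathsf{ALG}^{(1)}>0$. Indeed, take $Z_0$ uniform in $\{\pm\frac12\}$ and $Z_1=\operatorname{sgn}(U_1+\theta Z_0)$, with $\theta$ chosen so that $\mathbb E[Z_1\mid Z_0]=Z_0$. Hence for $\frac12<\gamma<1$, quantum algorithms beat all classical algorithms with the same budget $\alpha^\gamma$.

### 1.3 Proof overview

In Section 2 we attach to each function of the signs a *profile*, which records its query cost clause by clause. We also reduce to algorithms that stay inside a tree.

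The usual cavity argument does not apply to such algorithms. An output may depend strongly on every branch of the tree, as a parity does. In Section 3 we instead divide each Hoeffding component among the branches that it meets. This writes the advantage as the correlation between a variable and a *field*, which has one term per branch.

Section 4 contains the main argument.

1. We project the output onto functions of cost $T,\ T/\sqrt\alpha,\ T/\alpha,\dots$. The projections become $Z_L,Z_{L-1},Z_{L-2},\dots$.
2. A function of cost $t$ spends about $t/\alpha$ on a typical branch, and its response to that branch has size about $1/\sqrt\alpha$. Rescaled to unit size, the response costs $t/\sqrt\alpha$, so it belongs to the next level down.
3. The response is therefore orthogonal to the new part of each neighbor's output. Stein's method turns this into the independence required by Definition 1.2.

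For oblivious algorithms rescaling is free, so the levels are a factor $\alpha$ apart. Section 5 constructs the algorithms, and Section 6 compares $\mathsf{ALG}^{(L)}$ with $\mathsf{ALG}$.

| Quantity | On the instance | In the limit |
|---|---|---|
| spin at level $\ell$ | $z_i^\ell$ | $Z_\ell$ |
| increment of the field | $u_i^\ell$ | $U_\ell$ |
| accumulated field | $w_i^\ell$ | $W_\ell$ |

### 1.4 Related work

**Message passing.** The algorithm of [CHM23] builds on work of El Alaoui, Montanari and Sellke [EMS21, EMS23]. Definition 1.2 is a discrete form of the control problem in [EMS21], and Section 6 uses their duality. The overlap gap bounds [HS22, JMSS23] give the limit $\mathsf{ALG}$, but not the cost of approaching it. Montanari and Wein [MW22] reduce constant-degree polynomials to message passing in an estimation problem.

**Local computation.** Definition 1.1 is a permissive version of the local computation model [RTVX11], in which simulating a local algorithm by reading its neighborhood goes back to [PR07]. The closest result we know is the $\Delta^{\Omega(1/\epsilon)}$ lower bound of Behnezhad, Roghani and Rubinstein [BRR23] for approximate matching at maximum degree $\Delta$. It was recently matched on bipartite graphs [CR26]. That bound is classical and uses a specially designed distribution. That distant queries often do not help was shown in [GHLMS16], by a different argument from ours.

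**Quantum algorithms.** Particular quantum and classical local algorithms have been compared at equal radius [MH22, AKF+26]. Our quantum profiles are average-case solutions of the dual adversary program [LMRŠS11], close to the Las Vegas complexity of Belovs and Yolcu [BY23]. Lemma 2.2 collects standard facts of that theory. The speedup in Theorem 1.4 comes from amplitude estimation [BHMT02].

## 2 Query algorithms for sparse CSPs

We prove both parts of Theorem 1.3 together. Set $\kappa=1$ in the quantum case and $\kappa=0$ in the oblivious case, and put $s=1-\kappa/2$. Increasing $\gamma$ if necessary, assume $Ls\le\gamma<(L+1)s$. Expectations and $L^2$ norms $\|\cdot\|$ of functions are taken over the signs.

**Definition 2.1.** A vector $c\in[0,\infty)^E$ is a *profile* of a function $\phi(\sigma)$ if the following holds.

- *Oblivious case:* $c(b)\ge1$ whenever $\phi$ depends on $\sigma_b$.
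- *Quantum case:* there are Hilbert-space-valued functions $v_b,v_b'$ with $\mathbb E|v_b|^2\le c(b)$ and $\mathbb E|v_b'|^2\le c(b)$, such that for all $\sigma,\sigma'$,

$$\phi(\sigma)-\phi(\sigma')=\sum_{b:\ \sigma_b\ne\sigma_b'}\langle v_b(\sigma),v'_b(\sigma')\rangle .$$

We call $c(B)=\sum_{b\in B}c(b)$ the *cost on $B$*.

For example, $\sigma_{a,S}$ has profile $2\cdot\mathbf 1_a$. The next lemma is proved in Appendix B.

**Lemma 2.2.** *Let the real functions $\phi,\phi_1,\dots,\phi_k$ have profiles $c,c_1,\dots,c_k$.*

1. *The expected output of a $T$-query circuit has a profile of total cost at most $8T$. This remains true after fixing some signs, with zero cost on the fixed clauses.*
2. *$\lambda\phi$ has profile $|\lambda|^\kappa c$, and $\phi_1+\phi_2$ has profile $c_1+c_2$.*
3. *For $F\in C_c^\infty(\mathbb R^k)$, the function $F(\phi_1,\dots,\phi_k)$ has profile $C_F\sum_jc_j$. In particular, this applies to fixed polynomials of uniformly bounded functions.*
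4. *Every noise operator $\bigotimes_b(\rho_bI+(1-\rho_b)\mathbb E_{\sigma_b})$ with $\rho_b\in[0,1]$ preserves profiles.*
5. *If $|\phi|\le K$ with $K\ge1$, and $\sigma'$ is $\sigma$ resampled on $B$, then $\mathbb E|\phi(\sigma)-\phi(\sigma')|\le2Kc(B)$.*

Put $\Delta=\lceil2r\alpha\rceil$. Write $\operatorname{Avg}_i=\frac1n\sum_i$ and $\operatorname{Avg}_{i,a}=\frac1{\alpha n}\sum_i\sum_{a\in\partial i}$. Define

$$\operatorname{disc}(\sigma)=\max_{S\subseteq[r]}\ \max_{y^1,\dots,y^r\in[-1,1]^n}\Big|\frac1{\alpha n}\sum_a\sigma_{a,S}\prod_{\iota=1}^ry^\iota_{a(\iota)}-\mathbf 1_{S=\varnothing}\prod_{\iota=1}^r\operatorname{Avg}_iy_i^\iota\Big|.$$

The distance from a variable to a clause is the number of clauses on a shortest path between them in the factor graph. Appendix A proves the following reduction.

**Proposition 2.3.** *If Theorem 1.3 fails, then along a sequence $\alpha\to\infty$ there are hypergraphs with $n$ variables and at most $\alpha n$ clauses, integers $R\ge\alpha$, and functions $x_i(\sigma)\in[-1,1]$ such that:*

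1. *All degrees are at most $\Delta$, the factor graph has no cycle of length at most $100R$, and $n\ge\alpha(r\Delta)^{10R}$.*
2. *$\mathbb E\operatorname{disc}(\sigma)=o(1)$.*
3. *$x_i$ depends only on clauses within distance $R$ of $i$. It has a profile supported on them, of total cost at most $8\alpha^\gamma$.*
4. *$\frac{\sqrt\alpha}{\alpha n}\sum_a(\mathbb Ef_a(x)-\mathbb E[f])\ge\mathsf{ALG}^{(L)}+\epsilon-o(1)$.*

We fix such a sequence until the end of Section 4 and derive a contradiction.

Among the clauses within distance $2R$ of $i$, let the *branch* $\mathsf B_{i:a}$ contain those reached through $a$, including $a$ itself. Let $\mathsf B_{i\to a}$ contain the others. Every function below involves only clauses within distance $R+O(1)$ of the variables being discussed. In that range, for distinct $i,j\in\partial a$,

$$\{a\}\cup\mathsf B_{j\to a}\subseteq\mathsf B_{i:a},\qquad \mathsf B_{i\to a}\cap\mathsf B_{j\to a}=\varnothing .\tag{1}$$

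**Definition 2.4.** A *feature* is a family $\phi=(\phi_i)_{i\in[n]}$, given for each $\alpha$ in the sequence, with the following properties. The $\phi_i$ are uniformly bounded. Each depends only on clauses within distance $R+O(1)$ of $i$, and has a profile $c_i$ supported on those clauses. Finally, $\operatorname{Avg}_ic_i(E)\le\alpha^{O(1)}$.

An *array* $(\Psi_{i,a})_{a\in\partial i}$ is defined in the same way, using $\operatorname{Avg}_{i,a}$.

The output $x$ is a feature. If $\phi$ is a feature, then $\mathsf D_if_a(\phi)$ is an array.

## 3 Orthogonality claims

Let $\phi=\sum_{A\subseteq E}\phi^{=A}$ be the Hoeffding decomposition. Thus $\phi^{=A}$ depends only on the signs in $A$, and has mean zero in each of them.

Fix $a\in\partial i$ and write $k=|A\cap\mathsf B_{i:a}|$. Let $\Pi_{i,a}$ be the operator that multiplies $\phi^{=A}$ by $k/|A|$ and annihilates constants. This is the Shapley allocation of variance [Owe14].

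We need an approximation to $\Pi_{i,a}$ that respects profiles. Set $\eta=1/\log\alpha$, $J=\lceil\log^3\alpha\rceil$ and $\rho_j=1-(1-\eta)^j$. Let $P_{i,a}$ multiply $\phi^{=A}$ by

$$p(A)=\sum_{j=0}^{J-1}(\rho_{j+1}^k-\rho_j^k)\,\rho_j^{|A|-k},\qquad\text{where }0^0=1.$$

**Lemma 3.1.**

1. *If $\phi$ has profile $c$, then $P_{i,a}\phi$ has profile $2Jc$.*
2. *For each $i$, we have $\sum_a\|P_{i,a}\phi\|^2\le\|\phi\|^2$ and $\|\sum_aP_{i,a}\phi_a\|^2\le\sum_a\|\phi_a\|^2$.*
3. *For every array $h$, the following are both $o(1)$:*

$$\operatorname{Avg}_{i,a}\|(\Pi_{i,a}-P_{i,a})h_{i,a}\|^2,\qquad\operatorname{Avg}_i\Big\|\alpha^{-1/2}\sum_a(\Pi_{i,a}-P_{i,a})h_{i,a}\Big\|^2 .$$

*Proof.* Part 1 holds because $P_{i,a}$ is a signed sum of $2J$ noise operators.

For $k\ge1$, the number $p(A)$ is a lower Riemann–Stieltjes sum, over $[0,\rho_J]$, for $\int_0^1\rho^{|A|-k}\,d(\rho^k)=k/|A|$. Since $k\rho^{k-1}(1-\rho)\le1$, each increment satisfies

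$$\rho_{j+1}^k-\rho_j^k\le k\rho_{j+1}^{k-1}(1-\rho_{j+1})\frac\eta{1-\eta}\le2\eta .$$

The interval $[\rho_J,1]$ contributes at most $k(1-\eta)^J$ to the integral. Therefore

$$0\le p(A)\le k/|A|\le p(A)+2\eta+|A|\,\alpha^{-\log\alpha}.\tag{2}$$

For $k=0$ both multipliers vanish. The branches at $i$ are disjoint, so for fixed $A$ the multipliers sum over $a$ to at most $1$. Part 2 follows by applying Cauchy–Schwarz to each component.

In the same way, both quantities in part 3 are at most $\operatorname{Avg}_{i,a}\mathbb E[h_{i,a}(\Pi_{i,a}-P_{i,a})h_{i,a}]$. The sum $\sum_A|A|\,\|h_{i,a}^{=A}\|^2$ is the total influence of $h_{i,a}$, so by Lemma 2.2(5) its average is at most $\alpha^{O(1)}$. Now apply (2). ∎

### 3.1 Simplifying the objective

**Proposition 3.2.** *Let $\phi$ be a feature and $h_{i,a}=\mathsf D_if_a(\phi)$. Then*

$$\operatorname{Avg}_{i,a}\|h_{i,a}-P_{i,a}h_{i,a}\|^2=o(1),\tag{3}$$

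$$\frac{\sqrt\alpha}{\alpha n}\sum_a(\mathbb Ef_a(\phi)-\mathbb E[f])=\operatorname{Avg}_i\mathbb E\Big[\phi_i\cdot\alpha^{-1/2}\sum_{a\in\partial i}P_{i,a}h_{i,a}\Big]+o(1).\tag{4}$$

*Proof.* By Lemma 3.1(3), it suffices to prove both statements with $\Pi$ in place of $P$.

Fix a total order $\prec$ on the clauses. Say that a function *ends in* $B$ if, for each of its nonconstant Hoeffding components $A$, the last clause of $A$ lies in $B$. Let $\Pi^\prec_{i,a}$ be the orthogonal projection onto the mean-zero functions that end in $\mathsf B_{i:a}$. Its average over all orders is $\Pi_{i,a}$.

Suppose that $\psi$ and $\psi'$ end in disjoint sets $B$ and $B'$. Then

$$\psi\psi'\text{ ends in }B\cup B',\qquad\mathbb E[\psi\psi']=\mathbb E\psi\;\mathbb E\psi'.\tag{5}$$

To see this, take one nonconstant component of each function. The later of their two last clauses occurs in only one of them. Their product has mean zero in that clause and depends on no later clause.

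Put $e_{j,a}=\Pi^\prec_{j,a}\phi_j$. By orthogonality, $\operatorname{Avg}_{j,a}\|e_{j,a}\|^2=O(1/\alpha)$. Also, $e_{j,a}$ is a martingale transform, with coefficients in $\{0,1\}$, of the Doob martingale of $\phi_j$ along $\prec$. Burkholder's inequality [Bur66] gives $\|e_{j,a}\|_p\le C_p\|\phi_j\|_p=O(1)$ for $1<p<\infty$.

Let $e,e'$ be two such functions, and let $X$ be a product of boundedly many $e_{j,a}$ and $\phi_j$. Cauchy–Schwarz gives

$$\|eX\|^2\le\|e\|\,\|eX^2\|=O(\|e\|),\qquad\mathbb E|ee'X|=O(\|e\|^{3/2}+\|e'\|^{3/2}).\tag{6}$$

Fix $a$, and set $y_j=\phi_j-e_{j,a}$ for $j\in\partial a$. This function ends in $\mathsf B_{j\to a}$. For $S\ne\varnothing$, the function $\sigma_{a,S}$ has mean zero and ends in $\{a\}$. By (1) and (5),

$$\Pi^\prec_{i,a}\mathsf D_if_a(y)=\mathsf D_if_a(y),\qquad\mathbb Ef_a(y)=\mathbb E[f].$$

The first identity gives $\|h_{i,a}-\Pi^\prec_{i,a}h_{i,a}\|\le\|h_{i,a}-\mathsf D_if_a(y)\|$. By (6), the square of the right side has average $o(1)$.

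For the second identity, expand the multilinear polynomial $f_a$ around $\phi$:

$$\mathbb E[f]=\mathbb Ef_a(\phi)-\sum_{i\in\partial a}\mathbb E[e_{i,a}h_{i,a}]+(\text{terms with at least two factors }e).$$

By (6), the last group of terms averages to $O(\alpha^{-3/4})$ over the clauses. Moreover, $\mathbb E[e_{i,a}h_{i,a}]=\mathbb E[\phi_i\,\Pi^\prec_{i,a}h_{i,a}]$. All bounds are uniform in $\prec$, so averaging over the order proves (3) and (4). ∎

## 4 State evolution for query algorithms

### 4.1 Levels

Set $t_\ell=\alpha^{\gamma-(L-\ell)s}$ for $-1\le\ell\le L$. Note that $t_{-1}$ is a negative power of $\alpha$. The notation $\widetilde O$ hides powers of $\log\alpha$.

**Definition 4.1.** A feature has *level $\ell$* if it has profiles $c_i$, and there are sets $\mathcal K_i\subseteq\partial i$ of size $O(1)$, such that

$$\operatorname{Avg}_i\sum_{a\in\partial i\setminus\mathcal K_i}c_i(\mathsf B_{i:a})=\widetilde O(t_\ell).$$

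We call the clauses in $\mathcal K_i$ *exempt*.

The features of level $\ell$ form a vector space $\mathcal D_\ell$ that is closed under smooth functions. We have $\mathcal D_0\subseteq\dots\subseteq\mathcal D_L$ and $x\in\mathcal D_L$.

Let $\lim$ denote the limit along a fixed nonprincipal ultrafilter on our sequence. The form $\langle\phi,\psi\rangle=\lim\operatorname{Avg}_i\mathbb E[\phi_i\psi_i]$ is positive semidefinite on features. Denote its seminorm by $\|\cdot\|_*$. In the associated Hilbert space, let $x^\ell$ be the projection of $x$ onto the closure of $\mathcal D_\ell$. Put $q_\ell=\|x^\ell\|_*^2$, and define $\nu_1,\dots,\nu_{L+1}$ by the formulas of Definition 1.2.

Fix $\delta\in(0,1)$. Choose $z^\ell\in\mathcal D_\ell$ within distance $\delta$ of $x^\ell$, with $z^L=x$. We may assume $|z_i^\ell|\le1+\delta$. Indeed, applying a smooth 1-Lipschitz map that fixes $[-1,1]$ does not increase the distance to $x$. By Pythagoras, it does not increase the distance to $x^\ell$ either.

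Since the subspaces are nested, $\langle z^k,z^\ell\rangle=q_{\min(k,\ell)}+O(\delta)$, and for $\ell\ge1$,

$$|\langle z^\ell-z^{\ell-1},\psi\rangle|\le2\delta\|\psi\|_*\quad\text{for all }\psi\text{ in the closure of }\mathcal D_{\ell-1}.\tag{7}$$

Exempt clauses let us extend (7) to functions that are cheap on only one side of a clause.

**Lemma 4.2.** *Let $\ell\ge1$, and let $\Psi$ be an array whose profiles satisfy $\operatorname{Avg}_{j,a}c_{j,a}(\mathsf B_{j\to a})=\widetilde O(t_{\ell-1})$. Then*

$$\Big|\lim\operatorname{Avg}_{j,a}\mathbb E[(z_j^\ell-z_j^{\ell-1})\Psi_{j,a}]\Big|\le2\delta\Big(2r\lim\operatorname{Avg}_{j,a}\|\Psi_{j,a}\|^2\Big)^{1/2}.$$

*Proof.* Put $\bar\psi_j=\alpha^{-1}\sum_{a\in\partial j}\Psi_{j,a}$. The left side is $|\langle z^\ell-z^{\ell-1},\bar\psi\rangle|$. By (7) and Cauchy–Schwarz, it suffices to show that $\bar\psi$ lies in the closure of $\mathcal D_{\ell-1}$.

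Place the clauses of $\partial j$ in $\Delta$ slots, and let $\Psi$ be zero on empty slots. For a constant $k$, draw independent uniform slots $a_1,\dots,a_k$, and set

$$\psi_j=\frac\Delta{\alpha k}\sum_{m=1}^k\Psi_{j,a_m}.$$

Declare the sampled clauses exempt. Every other branch at $j$ lies in $\mathsf B_{j\to a_m}$ for every $m$.

In expectation over the sample, the average non-exempt cost is therefore $\widetilde O(t_{\ell-1})$. Likewise, the average total cost is $\alpha^{O(1)}$, and $\operatorname{Avg}_j\|\psi_j-\bar\psi_j\|^2=O(1/k)$. By Markov's inequality, some sample satisfies all three bounds up to a factor of $4$. For that sample, $\psi\in\mathcal D_{\ell-1}$. Let $k\to\infty$. ∎

### 4.2 The fields

Call a clause *marked* if it is exempt at some variable for one of $z^0,\dots,z^L$. There are $O(n)$ marked clauses. For $0\le\ell\le L$ and unmarked $a$, set

$$h^\ell_{i,a}=\mathsf D_if_a(z^\ell)-\mathsf D_if_a(z^{\ell-1}),$$

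omitting the second term when $\ell=0$. For marked $a$, set $h^\ell_{i,a}=0$. Define

$$u^{\ell+1}_{i,a}=\alpha^{-1/2}P_{i,a}h^\ell_{i,a},\qquad u_i^{\ell+1}=\sum_{a\in\partial i}u^{\ell+1}_{i,a}.$$

In this section, the constants $C$ and $C_F$ and those in $O(\delta)$ do not depend on $\delta$. By Lemma 3.1(2),

$$\operatorname{Avg}_i\|u_i^\ell\|^2\le C,\qquad\operatorname{Avg}_i\sum_a\|u^\ell_{i,a}\|^2\le C.\tag{8}$$

By the same lemma, dropping the marked clauses changes the right side of (4) by $o(1)$. So Proposition 2.3(4) gives

$$\lim\operatorname{Avg}_i\mathbb E[z_i^L(u_i^1+\dots+u_i^{L+1})]\ge\mathsf{ALG}^{(L)}+\epsilon.\tag{9}$$

**Lemma 4.3.** *There are numbers $\Gamma_{k\ell}=\nu_\ell\mathbf 1_{k=\ell}+O(\delta)$ such that*

$$\lim\operatorname{Avg}_i\mathbb E\Big|\sum_au^k_{i,a}u^\ell_{i,a}-\Gamma_{k\ell}\Big|=0.$$

*Moreover, the vectors $\mathbf u_{i,a}=(u^\ell_{i,a})_\ell$ satisfy $\lim\operatorname{Avg}_i\sum_a\mathbb E\min(|\mathbf u_{i,a}|^2,|\mathbf u_{i,a}|^3)=0$.*

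*Proof.* By (3), we have $u^{\ell+1}_{i,a}=\alpha^{-1/2}(h^\ell_{i,a}+e^\ell_{i,a})$, where $h^\ell$ is bounded and $\operatorname{Avg}_{i,a}\|e^\ell_{i,a}\|^2=o(1)$. The minimum in the second claim is at most $C\alpha^{-3/2}+C\alpha^{-1}\sum_\ell|e^\ell_{i,a}|^2$, which proves that claim. In the first claim we may discard the errors $e^\ell$.

Let $\phi,\psi$ be features and $Q=\operatorname{Avg}_j\phi_j\psi_j$. For every $\sigma$,

$$\operatorname{Avg}_i\Big|\frac1\alpha\sum_{a\in\partial i}\mathsf D_if_a(\phi)\,\mathsf D_if_a(\psi)-\xi'(Q)\Big|=O(\operatorname{disc}(\sigma)).$$

To see this, split the sum according to the position $\iota$ of $i$ and the two Fourier sets $S,S'\ni\iota$. Apply the definition of $\operatorname{disc}$ to the set $S\triangle S'$, taking $y^\iota_i$ to be the sign of the deviation at $i$. The main terms add up to $\sum_\iota\sum_{S\ni\iota}\hat f(S)^2Q^{|S|-1}=\xi'(Q)$.

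Features are local, so Proposition 2.3(1) gives $\operatorname{Var}Q=o(1)$. Hence $\xi'(Q)$ may be replaced by $\xi'(\langle\phi,\psi\rangle)$. Apply this to the pairs $(z^k,z^\ell)$ and take differences. ∎

Fix $0\le\ell\le L$ and $F\in C_c^\infty(\mathbb R^{2\ell+2})$. Let

$$V_i=(z_i^0,\dots,z_i^\ell,u_i^1,\dots,u_i^{\ell+1}),$$

and let $V_{i\to a}$ be the same vector with each $u_i^k$ replaced by $u_i^k-u_{i,a}^k$. The next lemma is where the exponent $\gamma$ matters.

**Lemma 4.4.** $\big|\lim\operatorname{Avg}_i\sum_a\mathbb E[F(V_{i\to a})\,u_{i,a}^{\ell+1}]\big|\le C_F\,\delta.$

*Proof.* All sums over clauses in this proof are restricted to unmarked clauses, and all arrays are set to zero on marked ones. Put $Y_{i,a}=\sqrt\alpha\,P_{i,a}F(V_{i\to a})$. Since $P_{i,a}$ is self-adjoint, the quantity to bound is $\lim\operatorname{Avg}_{i,a}\mathbb E[Y_{i,a}h^\ell_{i,a}]$.

*Size of $Y$.* Compare $F(V_{i\to a})$ with $F(V_i)$. By Lemma 3.1(2) and (8),

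$$\operatorname{Avg}_{i,a}\|Y_{i,a}\|^2\le2\operatorname{Avg}_i\Big(\|F(V_i)\|^2+\sum_a\|F(V_i)-F(V_{i\to a})\|^2\Big)\le C_F.\tag{10}$$

*Cost of $Y$.* Let $c_j$ be the sum of the profiles of $z_j^0,\dots,z_j^\ell$. By Definition 4.1,

$$\operatorname{Avg}_{j,a}c_j(\mathsf B_{j:a})=\widetilde O(t_\ell/\alpha).\tag{11}$$

By Lemmas 2.2 and 3.1(1), the cost of $F(V_{i\to a})$ on $\mathsf B_{i:a}$ is at most

$$\widetilde O(1)\Big(c_i(\mathsf B_{i:a})+\sum_{b\in\partial i\setminus a}\ \sum_{j\in\partial b\setminus i}c_j(\mathsf B_{i:a})\Big).$$

The signs $\sigma_b$ contribute nothing here, because $b\notin\mathsf B_{i:a}$. For fixed $i,b,j$, the branches $\mathsf B_{i:a}$ with $a\ne b$ are disjoint subsets of $\mathsf B_{j:b}$. Summing over $a$ first and using (11), we find that the displayed cost has average $\widetilde O(t_\ell/\alpha)$.

Passing to $Y_{i,a}$ multiplies the profile by $2J\alpha^{\kappa/2}$. So the average cost of $Y_{i,a}$ on $\mathsf B_{i:a}$ is

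$$\widetilde O(t_\ell\,\alpha^{\kappa/2-1})=\widetilde O(t_{\ell-1}).\tag{12}$$

*Truncation.* Choose $\chi\in C_c^\infty(\mathbb R)$ such that $\chi(y)$ lies between $0$ and $y$, and equals $y$ for $|y|\le K$. By (10), replacing $Y$ with $\chi(Y)$ changes our quantity by at most $C_F/K$. The family $\chi(Y)$ is an array and still satisfies (10) and (12). It is enough to prove the bound for $\chi(Y)$, with a constant independent of $K$.

*The case $\ell=0$.* The product $\chi(Y_{i,a})h^0_{i,a}$ is a linear combination of terms $\sigma_{a,S}\Psi$ with $S\ne\varnothing$. Here $\Psi$ is $\chi(Y_{i,a})$ times some of the $z_j^0$ with $j\in\partial a\setminus i$. By (11) and (12), the average cost of $\Psi$ on the single clause $a$ is $\widetilde O(t_{-1})=o(1)$.

Let $\sigma'$ be $\sigma$ resampled at $a$. Then $\mathbb E[\sigma_{a,S}\Psi(\sigma')]=0$, so Lemma 2.2(5) shows that the limit is zero.

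*The case $\ell\ge1$.* Change $z^{\ell-1}$ into $z^\ell$ one variable at a time. This gives

$$h^\ell_{i,a}=\sum_{j\in\partial a\setminus i}(z_j^\ell-z_j^{\ell-1})H_{i,j,a}.$$

Here $|H_{i,j,a}|\le C$, and $H_{i,j,a}$ is a polynomial in $\sigma_a$ and the values $z_k^\ell,z_k^{\ell-1}$ with $k\in\partial a\setminus\{i,j\}$. Set

$$\Psi_{j,a}=\sum_{i\in\partial a\setminus j}\chi(Y_{i,a})H_{i,j,a}.$$

Our quantity is now $\lim\operatorname{Avg}_{j,a}\mathbb E[(z_j^\ell-z_j^{\ell-1})\Psi_{j,a}]$.

The set $\mathsf B_{j\to a}$ avoids $a$, and by (1) it lies in $\mathsf B_{k:a}$ for every $k\in\partial a\setminus j$. So by (11) and (12), the average cost of $\Psi_{j,a}$ on $\mathsf B_{j\to a}$ is $\widetilde O(t_{\ell-1})$. By (10), $\operatorname{Avg}_{j,a}\|\Psi_{j,a}\|^2\le C_F$. Lemma 4.2 completes the proof. ∎

### 4.3 Extracting a scheme

*Proof of Theorem 1.3.* We use Stein's leave-one-out argument [Ste72]. Write

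$$F(V_i)u_i^{\ell+1}=\sum_aF(V_{i\to a})u_{i,a}^{\ell+1}+\sum_a\big(F(V_i)-F(V_{i\to a})\big)u^{\ell+1}_{i,a}.$$

Lemma 4.4 bounds the first sum. In the second sum, expand $F$ to first order around $V_i$. Lemma 4.3 evaluates the linear term and shows that the remainder vanishes. Hence

$$\Big|\lim\operatorname{Avg}_i\mathbb E\big[F(V_i)u_i^{\ell+1}-\nu_{\ell+1}\,\partial F(V_i)\big]\Big|\le C_F\,\delta,\tag{13}$$

where $\partial$ is the derivative in the last coordinate.

Consider the law of $(z_i^0,\dots,z_i^L,u_i^1,\dots,u_i^{L+1})$ for uniform $i$ and $\sigma$. By (8), its second moments are bounded uniformly in $\alpha$ and $\delta$. Take its weak limit along the ultrafilter, and then a subsequential weak limit as $\delta\to0$. Call the result $(Z_0,\dots,Z_L,U_1,\dots,U_{L+1})$. Then $|Z_\ell|\le1$ and $\mathbb E[Z_kZ_\ell]=q_{\min(k,\ell)}$.

Let $V=(Z_0,\dots,Z_\ell,U_1,\dots,U_\ell)$. By (13),

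$$\mathbb E[F(V,U_{\ell+1})U_{\ell+1}]=\nu_{\ell+1}\mathbb E[\partial F(V,U_{\ell+1})].$$

Using cutoffs, this extends to complex exponentials. So $g(\theta)=\mathbb E\,e^{\mathrm i\lambda\cdot V+\mathrm i\theta U_{\ell+1}}$ satisfies $g'=-\nu_{\ell+1}\theta g$, and therefore $g(\theta)=g(0)e^{-\nu_{\ell+1}\theta^2/2}$. This says that $U_{\ell+1}\sim\mathcal N(0,\nu_{\ell+1})$ is independent of $V$.

After discarding $U_{L+1}$, we have an $L$-round scheme. Inequality (9) passes to the limit by (8), and $\mathbb E[Z_LU_{L+1}]=0$. So the scheme has value at least $\mathsf{ALG}^{(L)}+\epsilon$, a contradiction. ∎

*Proof of Proposition 1.6.* Run the $n$ decision trees in turn. For a fixed assignment $x$, the sum of $f_a(x)-\mathbb E[f]$ over newly queried clauses is a martingale with at most $nT$ increments, each bounded by $1$. So the expected maximum of this sum over all $2^n$ assignments is at most $\sqrt{2nT\cdot n\log2}$. Unqueried clauses contribute zero in expectation. Divide by $\alpha n$ and multiply by $\sqrt\alpha$. ∎

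## 5 Constructing the algorithms

### 5.1 The nonlinearities

Let $F=(F_0,\dots,F_L)$, where $F_\ell:[0,1]\times\mathbb R^\ell\to[-1,1]$ is measurable. Let $\omega$ be uniform in $[0,1]$. Define a centered Gaussian vector $W$, independent of $\omega$, by the recursion

$$Z_\ell=F_\ell(\omega,W_1,\dots,W_\ell),\qquad\mathbb E[W_{k+1}W_{\ell+1}]=\xi'(\mathbb E[Z_kZ_\ell]).$$

Put $\mathcal V(F)=\mathbb E[Z_LW_{L+1}]$. Below, "Lipschitz" refers to the $W$ coordinates, uniformly in $\omega$.

**Lemma 5.1.** *For every $\epsilon>0$, some Lipschitz $F$ has $\mathcal V(F)\ge\mathsf{ALG}^{(L)}-\epsilon$. Moreover, $\mathcal V$ is continuous in the uniform norm at every Lipschitz $F$.*

*Proof.* Given a scheme, put $W_\ell=U_1+\dots+U_\ell$. Using fresh digits of $\omega$, sample $Z_\ell$ from its conditional law given $Z_0,\dots,Z_{\ell-1}$ and $U_1,\dots,U_\ell$. This gives a measurable $F$ for which $\mathcal V(F)$ is the value of the scheme.

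We replace $F_L,F_{L-1},\dots,F_0$, in this order, by Lipschitz functions. Suppose that those after $F_k$ are already Lipschitz, and approximate $F_k$ in $L^2(\omega,W_1,\dots,W_k)$. Gaussian vectors with the same law in their first $k$ coordinates and with converging covariances can be coupled to agree in those coordinates and converge in $L^2$ in the others. By induction, all later $Z_\ell$ and all covariances converge, and so does $\mathcal V$. The same induction proves the continuity claim. ∎

Give each variable an independent uniform seed $\omega_i$ from the shared string. Consider the messages

$$z^\ell_{i\to a}=F_\ell(\omega_i,w^1_{i\to a},\dots,w^\ell_{i\to a}),\qquad w^{\ell+1}_{i\to a}=\alpha^{-1/2}\sum_{b\in\partial i\setminus a}\mathsf D_if_b(z^\ell_{\partial b\to b}),\tag{14}$$

where $z^\ell_{\partial b\to b}=(z^\ell_{j\to b})_{j\in\partial b}$. Define $w_i^\ell$ and $z_i^\ell$ in the same way, with no clause excluded. Variable $i$ outputs an independent sign with mean $z_i^L$. The analysis is a version of the state evolution in [EMS23, CHM23].

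**Lemma 5.2.** *Let $F$ be Lipschitz. It may depend on $\alpha$, provided its Lipschitz constant does not. As $n\to\infty$, the advantage of (14) tends to $\mathcal V(F)+o_\alpha(1)$.*

*Proof.* As $n\to\infty$, neighborhoods converge to the hypertree in which each variable has $\mathrm{Poisson}(\alpha)$ further clauses in each position.

On this tree, $(w^\ell_{i\to a})_\ell$ is a compound Poisson sum of centered terms of size $O(\alpha^{-1/2})$, and it is independent of $\omega_i$. Averaging over signs gives $\mathbb E[w^{k+1}w^{\ell+1}]=\xi'(\mathbb E[z^kz^\ell])$. By the central limit theorem and induction, this vector is within $o_\alpha(1)$ of $W$ in quadratic Wasserstein distance. The vector $(w_i^\ell)_\ell$ at a uniform variable has the same law.

For $i\in\partial a$, the message $z^L_{i\to a}$ does not depend on $\sigma_a$, and $z_i^L-z^L_{i\to a}=O(\alpha^{-1/2})$. Expanding $f_a$ around the messages gives

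$$\mathbb Ef_a(z^L)=\mathbb E[f]+\sum_{i\in\partial a}\mathbb E\big[(z_i^L-z^L_{i\to a})\,\mathsf D_if_a(z^L_{\partial a\to a})\big]+O(1/\alpha).$$

The subtracted term $z^L_{i\to a}$ contributes zero on averaging over $\sigma_a$. Summing over clauses and regrouping by variables, the advantage is $\mathbb E[z_i^Lw_i^{L+1}]+O(\alpha^{-1/2})$. ∎

### 5.2 Evaluating the messages

*Proof of Theorem 1.4.* Take $F$ from Lemma 5.1, with $\epsilon/2$ in place of $\epsilon$. Each variable places its first $\Delta$ clauses in $\Delta$ slots and ignores any others. This affects a given clause with probability $e^{-\Omega(\alpha)}$. Evaluating (14) directly is then an oblivious algorithm with $O(\alpha^L)$ queries.

For the quantum algorithm we use amplitude estimation [BHMT02, Theorem 12]. Suppose that a circuit accepts with probability $p=\sin^2\theta$. With $O(N)$ calls to the circuit and its inverse, the procedure returns $\hat p$ such that

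$$\Pr\big[|\hat p-p|>2\pi k/N+\pi^2k^2/N^2\big]\le\frac1{2(k-1)}\qquad\text{for all integers }k\ge2.$$

The estimate is obtained by a fixed measurement of an equal mixture of the two states $N^{-1/2}\sum_{j<N}e^{\pm2\mathrm ij\theta}|j\rangle$. So its law depends only on $\theta$ and $N$, and is $O(N)$-Lipschitz in $\theta$ in total variation.

We recursively build circuits $Q^\ell_{i\to a}$ with outputs in $\{\pm1\}$. We *define* $z^\ell_{i\to a}$ to be the expected output of $Q^\ell_{i\to a}$, and we define $w_{i\to a}^{\ell+1}$ from these expectations by (14).

For $1\le m\le\ell$, consider the following coin.

1. Choose a uniform slot at $i$. If it is empty or holds $a$, accept with probability $\frac12$.
2. If it holds $b\ne a$, query $\sigma_b$ and run $Q^{m-1}_{j\to b}$ for each $j\in\partial b\setminus i$.
3. Accept with probability $\frac12+\frac12\mathsf D_if_b$, evaluated at their outputs.

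Since $\mathsf D_if_b$ is multilinear and at most $\frac12$ in absolute value, the coin accepts with probability

$$p=\frac12+\frac{\sqrt\alpha}{2\Delta}\,w^m_{i\to a}\in\Big[\frac14,\frac34\Big].$$

The circuit $Q^\ell_{i\to a}$ applies amplitude estimation to each of these $\ell$ coins, with $N=\lceil K\sqrt\alpha\rceil$ for a large constant $K$. It converts the results to estimates $\hat w^m$, and outputs a sign with mean $F_\ell(\omega_i,\hat w^1,\dots,\hat w^\ell)$. All measurements are deferred. The circuit for variable $i$ is the same with $\ell=L$ and no clause excluded.

The expected outputs satisfy (14) exactly, with $F_\ell$ replaced by $\widetilde F_\ell(\omega,w)=\mathbb EF_\ell(\omega,\hat w)$. On the box of possible values of $w$, this function is $O(K)$-Lipschitz. Taking $k=\lceil\sqrt K\rceil$ above shows that it is also within $O(K^{-1/2})$ of $F_\ell$ on that box. We extend it to $\mathbb R^\ell$ with both properties, by composing $\widetilde F_\ell-F_\ell$ with the projection onto the box, adding $F_\ell$, and clipping to $[-1,1]$.

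Lemmas 5.1 and 5.2 now give the required advantage for large $K$. The query counts satisfy $T_0=0$ and $T_\ell=O(N)(1+T_{\ell-1})$, so $T_L=O(\alpha^{L/2})$. ∎

## 6 Approaching the extended Parisi value

In this section, $f$ is nonconstant with no linear terms, and Assumption 1 holds. Let $W(t)=\int_0^t\sqrt{\xi''}\,dB$ for a Brownian motion $B$. We use two facts from [EMS21, Section 6 and the proof of Theorem 3].

- The functional $\mathsf P$ is continuous on $\mathscr L$ in the norm of $L^1(\xi''dt)$.
- Some martingale $M^*$ in the filtration of $B$ satisfies $|M_t^*|\le1$, $\mathbb E(M_t^*)^2=t$ and $\mathbb E[M_1^*W(1)]=\mathsf{ALG}$.

**Proposition 6.1.** *There are $c,C>0$ such that $c/L\le\mathsf{ALG}-\mathsf{ALG}^{(L)}\le C/L$ for all $L\ge1$.*

The first inequality measures the area under a staircase, as in the iteration bounds of Sason and Wiechman for decoding [SW09].

*Proof. Lower bound on the gap.* Take an $L$-round scheme. By randomized rounding, we may assume that $Z_L\in\{\pm1\}$, so $q_L=1$. Set $q_{-1}=0$. Realize the scheme as in Lemma 5.1, with $U_{\ell+1}=W(q_\ell)-W(q_{\ell-1})$. Its value is then $\mathbb E[Z_LW(1)]$.

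Let $M_t=\mathbb E[Z_L\mid\omega,(B_{t'})_{t'\le t}]$. The variable $Z_\ell$ is known at time $q_{\ell-1}$, so

$$\mathbb EM_t^2\ge2\mathbb E[M_tZ_\ell]-\mathbb EZ_\ell^2=q_\ell\qquad\text{for }t\in[q_{\ell-1},q_\ell).\tag{15}$$

For a step function $\mu\ge0$, put $X_t=W(t)+\int_0^t\xi''\mu M$. By Itô's formula, the drift of $\Phi(t,X_t)$ is $\xi''\mu\,(M\Phi_x-\frac12\Phi_x^2)\le\frac12\xi''\mu M^2$. Thus

$$\mathbb E[Z_LW(1)]+\int_0^1\xi''\mu\,\mathbb EM^2=\mathbb E[Z_LX_1]\le\mathbb E|X_1|\le\Phi(0,0)+\frac12\int_0^1\xi''\mu\,\mathbb EM^2 .$$

Approximating $\mu_*$ by step functions gives

$$\mathsf{ALG}-\mathbb E[Z_LW(1)]\ge\frac12\int_0^1\xi''(t)\mu_*(t)(\mathbb EM_t^2-t)\,dt.\tag{16}$$

We check that $\mu_*$ is not almost everywhere zero. Fix a small $h>0$, and let $v=\xi'(1)-\xi'(1-h)$. By the Cole–Hopf formula, the derivative of $\lambda\mapsto\mathsf P(\lambda\mathbf 1_{[1-h,1)})$ at $0$ is

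$$\frac12\mathbb E\operatorname{Var}\big(|W(1)|\;\big|\;W(1-h)\big)-\frac12\int_{1-h}^1t\,\xi''(t)\,dt .$$

The conditional variance is always at most $v$. It is at most $(1-\Omega(1))v$ when $|W(1-h)|\le\sqrt v$, which has probability $\Omega(\sqrt h)$. So the derivative is at most $\frac v2(h-\Omega(\sqrt h))$, which is negative for small $h$.

By right-continuity, $\xi''\mu_*\ge c_0>0$ on some interval $I$. The points $q_\ell$ cut $I$ into at most $L+1$ pieces. By (15), the integrand in (16) is nonnegative, and a piece of length $y$ contributes at least $c_0y^2/4$ to the right side. The total is at least $c_0|I|^2/(4(L+1))$.

*Upper bound on the gap.* Let $\beta=2/L$. Take a time $\tau$, independent of $B$, with $\Pr[\tau\le t]=\min(1,\beta/\sqrt{1-t})$. Let $M_t=M_t^*$ before time $\tau$. At time $\tau$, round $M^*_\tau$ to a sign with the same mean, and keep that sign afterwards. Then $M$ is a martingale with

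$$\mathbb EM_t^2=\min\big(1,\ t+\beta\sqrt{1-t}\big).$$

Starting from $q_{-1}=0$, set $Z_\ell=M_{q_{\ell-1}}$, $q_\ell=\mathbb EZ_\ell^2$ and $U_{\ell+1}=W(q_\ell)-W(q_{\ell-1})$. This is a scheme.

Each step reduces $\sqrt{1-q_\ell}$ by at least $\beta/2$, or makes it zero. Hence $q_{L-1}=1$, and the value of the scheme is

$$\mathbb E[M_\tau^*W(\tau)]=\mathsf{ALG}-\mathbb E[(M_1^*-M_\tau^*)(W(1)-W(\tau))]\ge\mathsf{ALG}-\sqrt{\xi''(1)}\;\mathbb E[1-\tau].$$

Finally, $\mathbb E[1-\tau]\le2\beta=4/L$. ∎

*Proof of Corollary 1.5.* With the constants of Proposition 6.1, take $L=\lfloor c/(3\epsilon)\rfloor$ and $\gamma=L/2$. Theorem 1.3 bounds the advantage of quantum algorithms, and hence of classical ones, by $\mathsf{ALG}-2\epsilon$. For the second claim, take $L=\lceil2C/\epsilon\rceil$ and apply Theorem 1.4 with error $\epsilon/2$. ∎

## 7 Open questions

Does part 2 of Theorem 1.3 hold for adaptive classical algorithms? Proposition 1.6 gives the case $L=0$. Our proof does not extend, because a noise operator mixes decision trees that read different clauses.

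Our circuits share no intermediate results. Suppose instead that a single quantum algorithm produces the whole assignment with $o(\alpha n)$ queries. Can its advantage exceed $\mathsf{ALG}$?

We also do not know whether entanglement shared among the $n$ circuits changes Theorem 1.3.

## Appendix A. Reduction to treelike instances

*Proof of Proposition 2.3.* If the theorem fails, then for arbitrarily large $\alpha$ there are counterexamples with arbitrarily large $n$. Put $R_0=\lceil\alpha^{1+\gamma}\rceil$.

*The hypergraph.* Delete every clause that contains a variable of degree above $\Delta$, or that lies on a cycle of length at most $200R_0$. A repeated variable counts as a cycle. The expected fraction deleted is $e^{-\Omega(\alpha)}+o_n(1)$.

The maximum in $\operatorname{disc}$ is attained at sign vectors. So by Hoeffding's inequality and a union bound, the original instance has $\operatorname{disc}=O(\alpha^{-1/2})$ with probability at least $1-e^{-n}$.

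Therefore, for large $n$ and with probability $1-O(1/\alpha)$ over $G$, at most a $1/\alpha$ fraction of the clauses is deleted, and the remaining hypergraph has $\mathbb E_\sigma\operatorname{disc}=O(\alpha^{-1/2})$. Fix such a $G$, and a shared string, for which the conditional value of the algorithm is at least $\mathrm{val}-O(1/\alpha)$.

*Distant queries.* Let $y_i(\sigma)$ be the expected output of circuit $i$, and let $c_i$ be its profile from Lemma 2.2(1). The circuits run independently, so a remaining clause $a$ is satisfied with probability $\mathbb Ef_a(y)$.

Let $\mathsf B_i(R)$ be the set of clauses within distance $R$ of $i$ in the remaining hypergraph. The shells $\mathsf B_i(R+1)\setminus\mathsf B_i(R)$ are disjoint for different $R$. Hence some $R\in[R_0,2R_0)$ satisfies

$$\operatorname{Avg}_ic_i\big(\mathsf B_i(R+1)\setminus\mathsf B_i(R)\big)\le8/\alpha.$$

Let $\tau$ be an independent copy of $\sigma$, and let $\sigma^B$ equal $\sigma$ on $B$ and $\tau$ elsewhere. Define $x_i=y_i(\sigma^{\mathsf B_i(R)})$.

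For a remaining clause $a$, put $B_a=\bigcup_{j\in\partial a}\mathsf B_j(R)$. The table $\sigma^{B_a}$ is uniform and agrees with $\sigma$ at $a$. Thus $\mathbb Ef_a(y(\sigma^{B_a}))=\mathbb Ef_a(y(\sigma))$.

For $i\in\partial a$ we have $\mathsf B_i(R)\subseteq B_a\subseteq\mathsf B_i(R+1)$. So Lemma 2.2(5) gives

$$\mathbb E|x_i-y_i(\sigma^{B_a})|\le2c_i\big(\mathsf B_i(R+1)\setminus\mathsf B_i(R)\big).$$

Since degrees are at most $\Delta$, replacing $y$ by $x$ changes the value by $O(1/\alpha)$ on average over $\tau$. Fix a $\tau$ for which the value is at least its average. This gives property 4, and Lemma 2.2(1) gives property 3. ∎

## Appendix B. Computing with profiles

*Proof of Lemma 2.2.* In the oblivious case, none of the operations creates a dependence on a new clause, and all five claims are immediate. We treat the quantum case.

**Part 1.** The expected output is $\langle0|U(\sigma)^\dagger\Lambda U(\sigma)|0\rangle$, where $\|\Lambda\|\le1$. This operator is a product of fixed contractions and $2T$ oracle factors $O_t(\sigma)$. Changing these factors one at a time gives

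$$\phi(\sigma)-\phi(\sigma')=\sum_{t=1}^{2T}\big\langle\zeta_t(\sigma),\,(O_t(\sigma)-O_t(\sigma'))\,\zeta_t'(\sigma')\big\rangle,$$

where $\zeta_t$ and $\zeta_t'$ have norm at most $1$.

Let $\pi_b$ project the query register onto $b$. The oracle is block diagonal for these projections, and block $b$ depends only on $\sigma_b$. So we may take

$$v_b=\bigoplus_t\big(\pi_bO_t^\dagger\zeta_t,\ -\pi_b\zeta_t\big),\qquad v_b'=\bigoplus_t\big(\pi_b\zeta_t',\ \pi_bO_t\zeta_t'\big).$$

Both $\sum_b|v_b|^2$ and $\sum_b|v_b'|^2$ are at most $4T$ at every input. Set $c(b)=\mathbb E|v_b|^2+\mathbb E|v_b'|^2$. Since the bounds hold pointwise, they survive fixing signs, and the vectors of the fixed clauses can be dropped.

**Part 2.** To scale by $\lambda$, multiply both vectors by $|\lambda|^{1/2}$ and absorb the phase into one of them. To add two functions, take direct sums.

**Part 3.** For real $\psi$,

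$$e^{\mathrm i\psi(\sigma)}-e^{\mathrm i\psi(\sigma')}=\mathrm i\big(\psi(\sigma)-\psi(\sigma')\big)\int_0^1e^{\mathrm it\psi(\sigma)}e^{\mathrm i(1-t)\psi(\sigma')}\,dt.$$

The integral is an inner product of two unit vectors in $L^2[0,1]$, one depending on $\sigma$ and the other on $\sigma'$. Tensoring with these vectors shows that every profile of $\psi$ is a profile of $e^{\mathrm i\psi}$.

Now write $F(y)=\int\hat F(\theta)e^{\mathrm i\theta\cdot y}\,d\theta$ and take a direct integral. This gives the profile $\sum_jc_j\int|\theta_j\hat F(\theta)|\,d\theta$.

**Part 4.** The noise operator averages the functions obtained from $\phi$ by fixing a random set of clauses to uniformly random signs. For each such function, use the restricted vectors, with zero on the fixed clauses. Take their direct sum, weighted by the square roots of the probabilities. The combined input is uniform, so the mean squared norms at $b$ are still at most $c(b)$.

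**Part 5.** Both $\sigma$ and $\sigma'$ are uniform, and they agree outside $B$. By Cauchy–Schwarz,

$$\mathbb E|\phi(\sigma)-\phi(\sigma')|\le\sum_{b\in B}\mathbb E\big[|v_b(\sigma)|\,|v_b'(\sigma')|\big]\le c(B).\qquad∎$$
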